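# Sharing the Noise: Tight Bounds on the Price of Personalized Privacy in Constant Function Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant function market maker (CFMM) can hide a trade by adding noise to its state. Goyal and Ramseyer showed how to charge the trader for the arbitrage that this noise creates. We ask how low the charge can be under *any* mechanism.

Consider a pool with $d$ risky assets and liquidity at least $L$, backed, as in their work, by a hidden account that never runs dry. Non-private traders pay no fee, but the pool may withhold a fraction $\delta\le 1/4$ of its liquidity from them. We give a mechanism that creates no additional arbitrage in expectation over the life of the pool. It hides a trade of size at most $w$, at Gaussian privacy level $\varepsilon\le1$, for the price
$$O\!\left(\frac{w^2}{L}\min\Big\{\frac{d}{\varepsilon^2},\ \frac{\sqrt{d/\delta}}{\varepsilon}\Big\}\right).$$
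Each trader chooses $w$ and $\varepsilon$, and the price depends neither on other traders nor on the number of trades. No mechanism does better by more than a constant factor when liquidity is $O(L)$ on a large enough neighborhood of the opening price. For constant liquidity and charges quadratic in the trade, our leading constant is asymptotically optimal. Under pure differential privacy, the optimal order for any one request is the larger of the above and $dw^2/(L\varepsilon)$. Serving $K$ dyadic scales of $w/\varepsilon$ together then costs at most a further factor $\sqrt K$.

## 1 Introduction

A CFMM quotes prices from a public function of its reserves. Anyone who reads its quotes before and after a trade can therefore recover the trade, even if the reserves are encrypted [1]. To protect traders, the quotes must be randomized, and arbitrageurs profit from random quotes.

Goyal and Ramseyer [15] turned this tension into a pricing problem. In their mechanism, a trader names a masking interval and a privacy level $\varepsilon$. The pool executes the trade, adds fresh zero-mean noise to its state, and charges the expected arbitrage loss from that noise. For an interval of half-width $w$, liquidity $L$ and $\varepsilon\le1$, the charge is of order $w^2/(L\varepsilon^2)$. They left open how far it can be reduced, and what the overall trade-offs in designing a private CFMM are.

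Choosing a better noise distribution is only one option. A pool could also keep hidden memory, delay the price impact of a trade, or change its curve. We determine what all such mechanisms can achieve.

The following calculation suggests the answer. Suppose that a two-asset pool sets aside a fraction $\delta$ of its liquidity and divides it among $n$ private traders. Each trades against a separate hidden slice and pays slippage of order $nw^2/(\delta L)$. The slices are then merged back under a single noise trade, which costs each trader $w^2/(nL\varepsilon^2)$. At $n=\sqrt\delta/\varepsilon$, both terms equal $w^2/(L\varepsilon\sqrt\delta)$.

Two difficulties remain. Traders with different requests need noise at different scales but compete for the same liquidity. A lower bound must also hold for mechanisms that are nonlinear and react to the attack being run against them.

### 1.1 Our Contributions

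We call the most that a private trader pays above spot value the *price* of their request. It includes slippage. Throughout, $\varepsilon\le1$ and $\delta\le1/4$.

**A mechanism with shared noise (Theorem 4.2).** Private traders rent slices of liquidity. Whenever too much is rented, all slices shrink at personal rates under one Gaussian noise trade. For any curve with liquidity at least $L$ (Assumption 1), this serves all requests at once under Gaussian differential privacy, at the price in the abstract. The price does not grow with the number or variety of requests.

**A matching lower bound (Theorem 5.1).** The bound applies to all mechanisms and needs only an upper bound on liquidity near the opening price. When the two liquidity bounds are comparable, the optimal price of a request is $w^2/L$ times the following.

| Privacy notion | $\delta=0$ | $\delta>0$ |
|---|---|---|
| Gaussian | $\Theta(d/\varepsilon^2)$ | $\Theta\big(\min\{d/\varepsilon^2,\ \sqrt{d/\delta}/\varepsilon\}\big)$ |
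| Pure | $\Theta(d/\varepsilon^2)$ | $\Theta\big(\min\{d/\varepsilon^2,\ (d+\sqrt{d/\delta})/\varepsilon\}\big)$ |

So the fee of [15] has the optimal order if non-private traders must always see the full curve. Giving up any fixed fraction of that curve replaces $1/\varepsilon^2$ by $1/\varepsilon$. Under Gaussian privacy it also replaces $d$ by $\sqrt d$, which is impossible under pure privacy. Our pure mechanism (Theorem 4.3) attains the second row for one dyadic scale of $w/\varepsilon$ and loses at most $\sqrt K$ for $K$ scales.

**The leading constant (Theorem 5.2).** Our mechanism charges a term quadratic in the hidden trade plus a flat deposit. For constant liquidity, no mechanism with the same quadratic term and the same privacy per unit of trade can lower the deposit by more than a factor $1-o(1)$. The limit is taken as $\delta\to0$, with each slice small compared with $\delta L$.

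### 1.2 Related Work

#### 1.2.1 Prediction Markets

Waggoner, Frongillo and Abernethy [20] add continual-observation noise to a cost-function market. Cummings, Pennock and Wortman Vaughan [10] show that such markets, without fees, have unbounded loss unless privacy degrades quickly. Frongillo and Waggoner [14] restore bounded loss with a flat fee. Up to logarithmic factors, their fee already scales as $d/\varepsilon$ times the price sensitivity. Our setting differs in three ways.

- All of their traders have the same $\varepsilon$, make bounded trades and pay the fee. We admit personal requests alongside fee-free public trades of any size. This mixture produces the dependence on $\sqrt\delta$.
- Their guarantee for a fixed liquidity depends on the number of trades. Ours does not.
- They prove upper bounds, and the impossibility result of [10] concerns markets without fees. We know of no earlier lower bound on the fee over all mechanisms.

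They measure trades in $\ell_1$ and we use $\ell_2$, so the dependences on $d$ are not directly comparable.

#### 1.2.2 Decentralized Finance

We take from [15] the personalized requests, the hidden account and the goal of zero additional arbitrage. Their theorem that noise must have zero mean concerns memoryless mechanisms, and ours has memory. Chitra, Angeris and Evans [9] obtain privacy by splitting and shuffling trades. Nakamura [18] computes the loss of a market maker that prices on noisy order flow in classical microstructure models. Our design uses the dual description of a CFMM [2] and the additivity of liquidity across parallel pools [3]. Gradual release resembles the time-weighted market maker [21], but our trades settle at once.

#### 1.2.3 Differential Privacy

Personal masking regions are due to Chen et al. [8], and privacy proportional to distance to Chatzikokolakis et al. [7]. Our lower bounds adapt fingerprinting [5, 13] and score attacks [6] to a trading game. The adversary's orders are unpredictable from public information, like those of Kyle's insider [17]. The pure mechanism uses amplification by sampling [16].

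## 2 Preliminaries

### 2.1 Constant Function Market Makers

There are $d$ risky assets and a numeraire. Prices lie in an open convex set $\Omega\subseteq\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. We describe a level curve by the convex function $\Phi$ for which $-\Phi(p)$ is the least value, at prices $p$, of any reserves on the curve. At spot price $m$ the risky reserves are $-\nabla\Phi(m)$, and the *liquidity* is $\nabla^2\Phi(m)$. For $d=1$ this is the liquidity of [15], in absolute value.

**Assumption 1.** $\Phi$ is twice continuously differentiable, $\nabla^2\Phi\succeq L\,\mathrm{Id}$ on $\Omega$ for some $L>0$, and $\nabla\Phi$ maps $\Omega$ onto $\mathbb R^d$.

This holds for constant liquidity, $\Phi(p)=L|p|^2/2$, and for the logarithmic market scoring rule. The constant product curve satisfies it once modified above a price cap (Appendix C).

If the true price is $p$ and the spot price is $m$, the arbitrage profit is
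$$A(p,m)=\Phi(p)-\Phi(m)-\langle\nabla\Phi(m),p-m\rangle .$$
Fix $\delta\in[0,1/4]$ and write $L'=(1-\delta)L$. The parameter $\delta$ is a share of liquidity, not a privacy parameter. Withholding liquidity $k$ leaves the curve $\Phi_k(p)=\Phi(p)-k|p|^2/2$, with arbitrage profit $A_k(p,m)=A(p,m)-k|p-m|^2/2$.

Buying a bundle $\Delta\in\mathbb R^d$ on $\Phi_k$ moves the spot price to the point $m'$ with $\nabla\Phi_k(m')=\nabla\Phi_k(m)+\Delta$. It costs $c_k(m,\Delta)=\langle m,\Delta\rangle+A_k(m,m')$. Negative coordinates of $\Delta$ are sales.

**Lemma 2.1.** *Let $0\le k\le\delta L$. Then $m'$ exists, is unique, and satisfies $|m'-m|\le|\Delta|/L'$. For all $p\in\Omega$,*
$$\langle p,\Delta\rangle-c_k(m,\Delta)=A_k(p,m)-A_k(p,m'). \tag{1}$$
*Moreover,*
$$c_k(m,\Delta)\ \le\ \bar c(m,\Delta):=\sup_{u\in\Omega}\{\langle u,\Delta\rangle-(1-\delta)A(u,m)\}\ \le\ \langle m,\Delta\rangle+\frac{|\Delta|^2}{2L'}. \tag{2}$$

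*Proof.* The point $m'$ is the fixed point of $u\mapsto(\nabla\Phi)^{-1}(\nabla\Phi_k(m)+\Delta+ku)$, a contraction of $\mathbb R^d$ with values in $\Omega$. The bound on $|m'-m|$ follows from the $L'$-strong convexity of $\Phi_k$. Expanding the definitions gives (1), and hence $c_k(m,\Delta)=\max_u\{\langle u,\Delta\rangle-A_k(u,m)\}$. Now (2) follows from $A_k(u,m)\ge(1-\delta)A(u,m)\ge L'|u-m|^2/2$. ∎

The function $\bar c$ is the cost on a copy of the CFMM scaled by $1-\delta$.

### 2.2 Differential Privacy

Two laws are *purely $\varepsilon$-close* if the probabilities they give any event differ by a factor of at most $e^\varepsilon$. They are *Gaussian $\varepsilon$-close* if they are the images of $N(0,1)$ and $N(\varepsilon,1)$ under one randomized map [11]. We use four known facts.

- **(F1)** Either kind of $\varepsilon$-closeness implies KL divergence at most $\varepsilon^2/2$ [4, 11].
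- **(F2)** Suppose that, given each history, the next outputs of two processes are Gaussian $\varepsilon_t$-close. The $\varepsilon_t$ may depend on the history. If $\sum_t\varepsilon_t^2\le\varepsilon^2$ always, then the full outputs are Gaussian $\varepsilon$-close [19].
- **(F3)** For $\varepsilon\le1$ there is a randomizer $Z_\varepsilon$ on the unit ball of $\mathbb R^d$ whose output laws are pairwise purely $\varepsilon$-close. It satisfies $\mathbb EZ_\varepsilon(u)=u$ and $|Z_\varepsilon(u)|\le C_0\sqrt d/\varepsilon$ for a universal $C_0$ [12].
- **(F4)** If $P$ is a product law on $[-1,1]^d$, then the means of any law $Q$ and of $P$ are at squared distance at most $2\,\mathrm{KL}(Q\|P)$. This follows from Hoeffding's lemma and the variational formula for KL divergence.

## 3 Model

### 3.1 System Model

A *mechanism* is any randomized interactive algorithm with hidden memory. Before each round it publishes a spot price $m\in\Omega$, together with any other message. The opening spot price is $p_0$. A trader then submits one of two orders.

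1. A *public order* is a bundle $\Delta$, which everyone sees.
2. A *private order* is a visible request $(w,\varepsilon)$, with $w>0$ and $0<\varepsilon\le1$, and a hidden bundle $h$ with $|h|\le w$.

A mask centered elsewhere is handled by first placing a public order for its center. Every order is filled at once. As in [15], a hidden account supplies any inventory needed and is assumed never to run dry.

The *transcript* consists of all published messages, public orders and requests. A payment is seen only by its payer, and it must be determined by the transcript and the order. The transcript therefore contains everything that can be learned by querying quotes, as in the attack of [1].

### 3.2 Adversary Attack Model

A *strategy* chooses the orders of all traders, adaptively, from the transcript and its own randomness.

**Definition 3.1 (Privacy).** Take any two deterministic strategies that agree except in the hidden bundle of one round, in which both make a request $(w,\varepsilon)$. A mechanism is *purely private* if the two transcript laws are always purely $\varepsilon$-close. It is *Gaussian private* if they are always Gaussian $\varepsilon$-close.

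The eavesdropper may thus know, and choose, every other trade.

### 3.3 Arbitrage, Liquidity and Prices

A strategy is *admissible* if it uses boundedly many rounds, requests from a finite set, and square-integrable bundles. We consider mechanisms whose spot prices are square-integrable, and whose payments are integrable, under admissible strategies. The *profit* at true price $p$ is the value at $p$ of all bundles bought, less all payments.

**Definition 3.2.** A mechanism

- is *priceable* if, for every $p\in\Omega$, every admissible strategy has expected profit at most $A(p,p_0)$;
- is *$\delta$-liquid* if every public order costs at most $\bar c(m,\Delta)$;
- *offers the request $(w,\varepsilon)$ at price $\Gamma$* if it accepts that request in every round and charges at most $\langle m,h\rangle+\Gamma$.

Priceability says that all traders together gain no more than they could from the original CFMM. We measure it from the opening of the pool, whereas [15] compares the two markets at every state. The mechanism of [15] is priceable and $0$-liquid.

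## 4 A CFMM with Shared Noise

### 4.1 Slices

The state is a spot price $m$ and a list of *slices* $(k_j,g_j)$. Each $k_j>0$ is public and each $g_j\in\mathbb R^d$ is hidden. A slice is a small pool with constant liquidity $k_j$ and hidden spot price $m+g_j/k_j$. The public curve is $\Phi_k$, where $k=\sum_jk_j$. Initially there are no slices. We use three operations.

- **Trade$(\Delta)$.** Publish $\Delta$ and move the spot price from $m$ to $m'$ along $\Phi_k$. Replace each $g_j$ by $g_j-k_j(m'-m)$.
- **Open$(\kappa,h)$.** Add the slice $(\kappa,h)$.
- **Release$(\rho,\eta)$**, for $\rho_j\in[0,1]$. Compute $R=\sum_j(1-\rho_j)g_j$. Shrink each slice to
$$\Big(\frac{\rho_j}{2-\rho_j}\,k_j,\ \rho_jg_j\Big),$$
deleting it if $\rho_j=0$. Then perform Trade$(R+\eta)$.

For a true price $p$, the arbitrage available in the public curve and all the slices is
$$\Psi=A_k(p,m)+\sum_j\frac{|k_j(p-m)-g_j|^2}{2k_j}=A(p,m)-\Big\langle\sum_jg_j,\,p-m\Big\rangle+\sum_j\frac{|g_j|^2}{2k_j}. \tag{3}$$
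Initially $\Psi=A(p,p_0)$, and $\Psi\ge0$ whenever $k\le L$. Below, expectations over a noise vector $\eta$ are conditional on the entire past, including its hidden part.

**Lemma 4.1.**

1. *If $k\le\delta L$, then Trade$(\Delta)$ changes $\Psi$ by $c_k(m,\Delta)-\langle p,\Delta\rangle\le-\langle p-m,\Delta\rangle+|\Delta|^2/(2L')$.*
2. *Open$(\kappa,h)$ changes $\Psi$ by $-\langle p-m,h\rangle+|h|^2/(2\kappa)$.*
3. *Suppose that $k\le L'$ before a Release, that $k\le\delta L$ after the slices shrink, and that $\mathbb E\eta=0$. Then the expected change in $\Psi$ is at most $\mathbb E|\eta|^2/(2L')$.*

*Proof.* A Trade leaves each $k_j(p-m)-g_j$ unchanged, so part 1 follows from Lemma 2.1. Part 2 is read from the second form of (3).

For part 3, shrinking multiplies $|g_j|^2/k_j$ by $\rho_j(2-\rho_j)=1-(1-\rho_j)^2$. It therefore changes $\Psi$ by
$$\langle R,p-m\rangle-\sum_j\frac{(1-\rho_j)^2|g_j|^2}{2k_j}\ \le\ \langle R,p-m\rangle-\frac{|R|^2}{2L'},$$
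where we used Cauchy–Schwarz and $\sum_jk_j\le L'$. By part 1, the Trade that follows adds at most $-\langle R,p-m\rangle+(|R|^2+\mathbb E|\eta|^2)/(2L')$ in expectation. ∎

The hidden orders and the true price have both dropped out of part 3. Only the noise must be paid for.

### 4.2 The Mechanism

**Shared-Noise CFMM Mechanism**

1. *Public order $\Delta$.* Charge $c_k(m,\Delta)$ and perform Trade$(\Delta)$.
2. *Solo order $h$ with noise scale $\sigma$.* Draw $\eta\sim N(0,\sigma^2\mathrm{Id})$. Charge $\langle m,h\rangle+\mathbb E|h+\eta|^2/(2L')$ and perform Trade$(h+\eta)$.
3. *Pooled order $h$ with noise scale $\sigma$ and rental $0<\kappa\le L/2$* (available if $\delta>0$). Charge
$$\langle m,h\rangle+\frac{|h|^2}{2\kappa}+b,\qquad b=\frac{d\kappa\sigma^2}{8\delta LL'}. \tag{4}$$
Perform Open$(\kappa,h)$, and record $\sigma$ as the scale $\sigma_j$ of the new slice.
4. If now $k>\delta L$, find $v>0$ such that
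$$\sum_jk_j\,\frac{1-u_j}{1+3u_j}=\delta L,\qquad u_j=\min\{1,\ v/\sigma_j^2\}. \tag{5}$$
Perform Release$(\rho,\eta)$ with $\rho_j=\frac{1-u_j}{1+u_j}$ and $\eta\sim N(0,v\,\mathrm{Id})$.

A request $(w,\varepsilon)$ is given $\sigma=2w/\varepsilon$. It is served by a solo order or by a pooled order with $\kappa=\varepsilon L\sqrt{\delta(1-\delta)/d}$, whichever has the lower charge at $|h|=w$. This $\kappa$ is below $L/2$.

The left side of (5) falls continuously from $k$ to $0$, so $v$ exists. Since $\rho_j/(2-\rho_j)=(1-u_j)/(1+3u_j)$, step 4 restores $k=\delta L$. Before step 4 we have $k\le\delta L+L/2\le L'$, so Lemma 4.1 applies. The numbers $k_j$, $\rho_j$ and $v$ depend only on the public requests.

**Theorem 4.2.** *Under Assumption 1, the mechanism is priceable, $\delta$-liquid and Gaussian private. It offers every request $(w,\varepsilon)$ at price*
$$\Gamma=\frac{w^2}{L}\min\left\{\frac{4d+\varepsilon^2}{2(1-\delta)\varepsilon^2},\ \frac{\sqrt d}{\varepsilon\sqrt{\delta(1-\delta)}}\right\}.$$
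*More generally, it remains priceable if solo and pooled orders of any size are admitted. Changing the hidden bundle of such an order by at most $r$ gives Gaussian $(r/\sigma)$-close transcripts.*

*Proof.* Between rounds $k\le\delta L$, so (2) gives $\delta$-liquidity. The first term of $\Gamma$ is the solo charge at $|h|=w$. For a pooled order, the chosen $\kappa$ gives $b=w^2/(2\kappa)$, and the second term of $\Gamma$ equals $w^2/\kappa$.

**Priceability.** Let $\Pi$ be the profit so far, and define the escrow
$$E=\frac{d}{8\delta LL'}\sum_jk_j\sigma_j^2\ \ge 0,$$
with $E=0$ if there are no slices. We show that $\Pi+\Psi+E$ is a supermartingale.

By Lemma 4.1, steps 1 and 3 leave this sum unchanged, and step 2 does not increase it in expectation. In step 4, write $k_j'$ for the shrunken liquidity. If $u_j<1$, then
$$k_j-k_j'=\frac{4u_j}{1-u_j}\,k_j'\ \ge\ \frac{4v}{\sigma_j^2}\,k_j'.$$
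If $u_j=1$, then $k'_j=0$ and the inequality between the outer terms is trivial. Summing and using (5),
$$\sum_j\sigma_j^2(k_j-k_j')\ \ge\ 4v\sum_jk_j'=4v\delta L .$$
So $E$ falls by at least $dv/(2L')$. By Lemma 4.1(3), this covers the expected rise in $\Psi$.

Under an admissible strategy, $m$ and the $g_j$ are square-integrable by Lemma 2.1, and the $k_j$ take finitely many values. All increments are therefore integrable. Since $\Psi,E\ge0$, we get $\mathbb E\Pi\le A(p,p_0)$.

**Privacy.** A solo order affects the transcript only through $h+\eta$, so the claim is immediate for it. Consider a pooled order with slice $j$ and two possible bundles $h,h'$, where $|h-h'|\le r$.

Fix a deterministic strategy. All other hidden bundles are then functions of the transcript, and hence so are all other slices. Also, $g_j=\varphi h+(\text{a function of the transcript})$, where $\varphi$ is the product of the values of $\rho_j$ so far.

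Given the transcript, the only outputs whose laws differ are therefore the published Release trades. Each is Gaussian with covariance $v\,\mathrm{Id}$, and the two means differ by $(1-\rho_j)\varphi(h-h')$. Because $(1-\rho_j)^2=u_j(1-\rho_j^2)$ and $u_j\le v/\sigma_j^2$,
$$\frac{(1-\rho_j)^2\varphi^2r^2}{v}\ \le\ \frac{r^2}{\sigma_j^2}\big(\varphi^2-(\rho_j\varphi)^2\big).$$
The right sides telescope to at most $r^2/\sigma_j^2$, and (F2) gives the claim. For a request $(w,\varepsilon)$, take $r=2w$. ∎

**Discussion.** The same noise trade advances every slice, whatever its scale. This is why personalization adds nothing to the price.

Between private orders the public curve is an ordinary CFMM. By (1), a trader who places only public orders does best by moving the spot price to the true price in one trade. While slices are open, a trader who also places private orders may earn more than that single trade. The proof bounds such earnings by the current value of $\Psi+E$.

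### 4.3 Pure Privacy

The *scale* of a request is the power of two $\sigma$ with $\sigma/2<w/\varepsilon\le\sigma$.

**Theorem 4.3.** *Under Assumption 1, for any set of $K$ scales there is a priceable, $\delta$-liquid, purely private mechanism that offers every request with one of those scales at price*
$$O\!\left(\frac{d\,w^2}{L\,\varepsilon\,\max\{\varepsilon,\beta\}}\right),\qquad\beta=\min\{1,\sqrt{\delta d/K}\}.$$
*The implied constant is universal.*

The mechanism keeps one batch of slices per scale. Appendix A gives the construction and the proof.

## 5 Lower Bounds for All Mechanisms

**Theorem 5.1.** *Let Assumption 1 hold and fix a request $(w,\varepsilon)$. Suppose that the cube $p_0+[-r,r]^d$, with $r=w\sqrt d/(\bar L\varepsilon^2)$, lies in $\Omega$, and that $\nabla^2\Phi\preceq\bar L\,\mathrm{Id}$ on it. Let a priceable, $\delta$-liquid mechanism offer the request at price $\Gamma$. There is a universal $c>0$ such that:*

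1. *if the mechanism is Gaussian private or purely private, then $\displaystyle\Gamma\ge\frac{c\,d\,w^2}{\bar L\,\varepsilon\max\{\varepsilon,\sqrt{\delta d}\}}$;*
2. *if it is purely private, then also $\displaystyle\Gamma\ge\frac{c\,d\,w^2}{\bar L\,\varepsilon}$.*

When $\bar L=O(L)$, these bounds match Theorem 4.2, and Theorem 4.3 with $K=1$.

The attack is simple. Informed traders place $n$ private orders, and the price cannot react much to them. One public order then collects almost all of the usual arbitrage anyway. The gains of the private orders must therefore be recovered through $\Gamma$.

*Proof.* Fix an integer $n\ge1$ and $0<M\le r$. Draw $\mu$ uniformly from $[-1,1]^d$, and let the true price be $p=p_0+M\mu$. Given $\mu$, draw $X_1,\dots,X_n\in\{-1,1\}^d$ with independent coordinates and mean $\mu$.

In round $t\le n$, submit the request $(w,\varepsilon)$ with
$$h_t=\frac{w}{2\sqrt d}\,(X_t-\hat\mu_t),$$
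where $\hat\mu_t$ is the conditional mean of $\mu$ given the transcript before round $t$. Then $|h_t|\le w$. Let $O$ be the transcript after these rounds, including the next spot price $m$. Put $\hat\mu=\mathbb E[\mu\mid O]$ and $V=\mathbb E|\hat\mu|^2$. Finish with the public order $(1-\delta)(\nabla\Phi(p)-\nabla\Phi(m))$.

**Profit.** Each $h_t$ has conditional mean zero given the earlier transcript, so it is uncorrelated with the spot price. The expected profit of round $t$ is therefore at least
$$\frac{Mw}{2\sqrt d}\Big(\frac d3-\mathbb E|\hat\mu_t|^2\Big)-\Gamma\ \ge\ \frac{Mw}{2\sqrt d}\Big(\frac d3-V\Big)-\Gamma .$$

For the final order, the supremum defining $\bar c$ is attained at $p$, so the order earns at least $(1-\delta)A(p,m)$. To keep the strategy admissible, omit this order when its norm exceeds a threshold, and let the threshold tend to infinity by monotone convergence.

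Let $\hat p=p_0+M\hat\mu$. For any $O$-measurable $z\in\Omega$,
$$\mathbb E[A(p,z)\mid O]=\mathbb E[A(p,\hat p)\mid O]+A(\hat p,z).$$
Taking $z=m$ and $z=p_0$ gives $\mathbb EA(p,m)\ge\mathbb EA(p,p_0)-\mathbb EA(\hat p,p_0)$.

Priceability, applied conditionally on $p$, bounds the total expected profit by $\mathbb EA(p,p_0)$. On the cube, $A(u,p_0)\le\bar L|u-p_0|^2/2$. Together these give
$$n\Gamma\ \ge\ \frac{nMw}{2\sqrt d}\Big(\frac d3-V\Big)-\frac{\bar LM^2}{2}\Big(\frac{\delta d}{3}+V\Big). \tag{6}$$

**Information.** Given $X=(X_1,\dots,X_n)$, the first $n$ rounds follow a deterministic strategy. Changing $X_j$ changes only the rule for the $j$th hidden bundle. By (F1) and the convexity of KL divergence, the mutual information between $X_j$ and $O$, given $\mu$ and $X_{-j}$, is at most $\varepsilon^2/2$. By Jensen's inequality and (F4),
$$\mathbb E\big|\mathbb E[X_j-\mu\mid O]\big|^2\le\mathbb E\big|\mathbb E[X_j-\mu\mid O,\mu,X_{-j}]\big|^2\le\varepsilon^2 .$$

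For the uniform prior, $\mathbb E[\mu\mid X]=\sum_jX_j/(n+2)$. Since $O$ depends on $\mu$ only through $X$, it follows that $\sum_j\mathbb E[X_j-\mu\mid O]=2\hat\mu$. The triangle inequality in $L^2$ now gives
$$V\le n^2\varepsilon^2/4. \tag{7}$$

Under pure privacy, the laws of $O$ for any two values of $X$ are purely $n\varepsilon$-close. The mutual information between $\mu$ and $O$ is then at most $n\varepsilon$, and (F4) gives
$$V\le2n\varepsilon. \tag{8}$$

**Parameters.** Suppose that $V\le d/4$ and $\delta d/3+V\le J$, and take $M=nw\sqrt d/(24\bar LJ)$. Then (6) gives
$$\Gamma\ge\frac{n\,d\,w^2}{1152\,\bar LJ}.$$

For part 1, let $s=\max\{\varepsilon,\sqrt{\delta d}\}\le\sqrt d$ and $n=\lfloor s/\varepsilon\rfloor\ge s/(2\varepsilon)$. By (7), $V\le s^2/4$, so we may take $J=s^2$. Then $M\le r$ and $\Gamma\ge dw^2/(2304\,\bar L\varepsilon s)$.

For part 2, if $d<8$ then $s\le\sqrt2$, and part 1 suffices. Otherwise let $n=\lfloor d/(8\varepsilon)\rfloor\ge d/(16\varepsilon)$. By (8), $V\le d/4$, so we may take $J=d/3$. Then $M\le r$ and $\Gamma\ge dw^2/(6144\,\bar L\varepsilon)$. ∎

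The constants in this proof are loose. For charges of the form (4), a finer attack recovers the leading constant.

**Theorem 5.2.** *Let $\Phi(p)=L|p|^2/2$ on $\mathbb R^d$, and let $\sigma>0$ and $0<\kappa<\delta L$. Suppose that a priceable, $\delta$-liquid mechanism accepts, in every round, a private order $h$ of any size for at most $\langle m,h\rangle+|h|^2/(2\kappa)+b$. Suppose also that, in any deterministic strategy, shifting one such hidden bundle by a fixed vector $u$ gives Gaussian $(|u|/\sigma)$-close transcripts. Then*
$$b\ \ge\ \Big(1-2\delta-\frac{\kappa}{\delta L}\Big)\frac{d\kappa\sigma^2}{8\delta L^2}.$$

Our mechanism meets these hypotheses with $b=\frac1{1-\delta}\cdot\frac{d\kappa\sigma^2}{8\delta L^2}$, for all such pairs $(\kappa,\sigma)$ at once. The ratio of the two bounds tends to $1$ as $\delta\to0$ and $\kappa/(\delta L)\to0$. Appendix B gives the proof.

## 6 Conclusions

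The price of privacy depends on how much liquidity a pool is willing to withhold. With none withheld, fresh noise for each trade has the optimal order. With a fraction $\delta$ withheld and $\varepsilon\le\sqrt{\delta d}$, the optimal Gaussian price is the geometric mean, up to constants, of that noise fee and the slippage $w^2/(\delta L)$. One mechanism attains this for all personal requests.

We leave three questions open. We do not know whether the factor $\sqrt K$ is needed under pure privacy. Our prices use a global floor on liquidity, so the bounds do not match when liquidity near the opening price is far above that floor. Finally, we have not bounded the capital that the hidden account needs.

## A Proof of Theorem 4.3

Public orders are handled as in Section 4.2. Consider a request $(w,\varepsilon)$ of scale $\sigma$.

If $w>\beta\sigma$, serve it as a solo order with $h+\eta=wZ_\varepsilon(h/w)$. By (F3), this is private, $\mathbb E\eta=0$, and the price is $O(dw^2/(L\varepsilon^2))$. Here $\varepsilon\ge w/\sigma>\beta$, so the price is as claimed.

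If $w\le\beta\sigma$, charge $\langle m,h\rangle+|h|^2/(2\kappa)+b$ and perform Open$(\kappa,h)$, where
$$\kappa=\frac{\delta L}{K}\cdot\frac{w}{2\beta\sigma},\qquad b=\frac{w}{\beta\sigma}\cdot\frac{2C_0^2d\sigma^2}{L'} .$$
The open slices of scale $\sigma$ form a *batch*. As soon as their widths $w_j$ sum to at least $\beta\sigma$, release the batch as follows.

Select at most one member, choosing $j$ with probability $q_j=w_j/(2\sigma)$. Let $Z=Z_1(h_j/w_j)$ if $j$ is selected, and $Z=Z_1(0)$ if nobody is. Perform Release with $\rho_j=0$ on the batch, $\rho_j=1$ elsewhere, and
$$\eta=2\sigma Z-\sum_{j\text{ in the batch}}h_j .$$
The widths in a batch always sum to less than $2\beta\sigma$. Hence $\sum_jq_j\le1$, and each batch holds at most $\delta L/K$ liquidity. Thus $k\le\delta L$ at all times, and the mechanism is $\delta$-liquid.

**Priceability.** We have $\mathbb E\eta=0$ and $\mathbb E|\eta|^2\le4C_0^2d\sigma^2$. The deposits $b$ of a released batch sum to at least $2C_0^2d\sigma^2/L'\ge\mathbb E|\eta|^2/(2L')$. Let $E$ be the sum of the deposits of the open slices. By Lemma 4.1, $\Pi+\Psi+E$ is a supermartingale, and we conclude as in Theorem 4.2.

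**Privacy.** Until its release, $g_j-h_j$ is a function of the transcript. The published trade is therefore $2\sigma Z$ plus a function of the transcript, and $Z$ is the only output whose conditional law depends on $h_j$.

For an event $B$, let $a=\inf_u\Pr[Z_1(u)\in B]$. Every $\Pr[Z_1(u)\in B]$ lies in $[a,ea]$. So $\Pr[Z\in B]\ge a$, and changing $h_j$ changes this probability by at most $q_j(e-1)a$. Since $q_j\le\varepsilon_j/2$, the ratio of the two probabilities is at most $1+(e-1)\varepsilon_j/2\le e^{\varepsilon_j}$.

**Price.** Using $\beta^2\le\delta d/K$ and $\sigma<2w/\varepsilon$,
$$\frac{w^2}{2\kappa}+b=\frac{K\beta w\sigma}{\delta L}+b=O\Big(\frac{dw\sigma}{\beta L}\Big)=O\Big(\frac{dw^2}{L\varepsilon\beta}\Big).$$
Here $\varepsilon<2w/\sigma\le2\beta$, so the price is again as claimed. ∎

## B Proof of Theorem 5.2

Multiplying all prices and payments by $L$ reduces the claim to $L=1$. Fix $\rho\in(0,1)$, positive numbers $c,M,a$, and an integer $T$. Write $N=1/(1-\rho)$ and $q=1/(1-\rho^2)$.

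**The strategy.** Let $\xi_1,\dots,\xi_T,\zeta_1,\dots,\zeta_T$ be independent standard Gaussian vectors in $\mathbb R^d$, and set
$$p=p_0+M\sum_{s=1}^T\xi_s,\qquad\theta_t=c\sum_{s=t}^T\rho^{s-t}\xi_s .$$
Step $t$ consists of a private order and then a public order.

Round every spot price to the grid $a\mathbb Z^d$. Let $O_t$ list the rounded spot prices up to and including the one posted just after the $t$th private order. Let $\mathcal F_t$ be generated by $O_t$ and $\xi_1,\dots,\xi_{t-1}$. Define $\mathcal G_t\subseteq\mathcal F_t$ in the same way, without the last entry of $O_t$. The two orders are
$$h_t=\theta_t-\mathbb E[\theta_t\mid\mathcal G_t]+a\zeta_t,\qquad\Delta_t=(1-\delta)M\big(\xi_t-\mathbb E[\xi_t\mid\mathcal F_t]\big).$$
Put $V_t=\mathbb E\big|\mathbb E[\xi_t\mid\mathcal F_t]\big|^2$.

**Information.** We claim that
$$\sum_{t=1}^TV_t\le\frac{c^2q^2\,Td}{\sigma^2}. \tag{9}$$

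Freeze the functions that compute the conditional means above, and regard $\theta=(\theta_1,\dots,\theta_T)$ as a free parameter, separate from $\xi$. Let $Q_t(o\mid\theta,\xi)$ be the probability that $O_t=o$, averaged over $\zeta$. It depends only on $\theta_1,\dots,\theta_t$ and $\xi_1,\dots,\xi_{t-1}$.

As a function of $\theta$, $Q_t$ is a Gaussian convolution of a $[0,1]$-valued function. It is therefore smooth with bounded gradient, and either positive or identically zero. For the same reason, its derivatives commute with sums over the countably many values of $o$.

Given $(\theta,\xi)$, the scores $S_t=\nabla_\theta\log Q_t(O_t\mid\theta,\xi)$ thus form a martingale with $S_0=0$. Their blocks $S_{t,j}\in\mathbb R^d$ vanish for $j>t$.

Shift one scalar coordinate of $\theta$ by $x$. Privacy, data processing and the joint convexity of squared Hellinger distance give
$$\sum_o\big(\sqrt{Q_T}-\sqrt{Q_T'}\big)^2\le2\big(1-e^{-x^2/(8\sigma^2)}\big)\le\frac{x^2}{4\sigma^2}.$$
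By Fatou's lemma as $x\to0$, each coordinate of $S_T$ has second moment at most $1/\sigma^2$. Hence
$$\sum_t\mathbb E|S_t-S_{t-1}|^2\le Td/\sigma^2. \tag{10}$$

Now return to $\theta=\theta(\xi)$, and let $U_t=c\sum_{j\le t}\rho^{t-j}S_{t,j}$. Gaussian integration by parts in $\xi_t$ gives, for each $o$,
$$\mathbb E[\xi_t\mathbf 1_{\{O_t=o\}}\mid\xi_1,\dots,\xi_{t-1}]=\mathbb E[U_t\mathbf 1_{\{O_t=o\}}\mid\xi_1,\dots,\xi_{t-1}].$$
So $\mathbb E[\xi_t\mid\mathcal F_t]=\mathbb E[U_t\mid\mathcal F_t]$, and $V_t\le\mathbb E|U_t|^2$.

The vector $U_t-\rho U_{t-1}=c\sum_{j\le t}\rho^{t-j}(S_{t,j}-S_{t-1,j})$ is a martingale difference. By orthogonality and Cauchy–Schwarz,
$$\mathbb E|U_t|^2\le\rho^2\,\mathbb E|U_{t-1}|^2+c^2q\,\mathbb E|S_t-S_{t-1}|^2 .$$
Summing over $t$ and using (10) proves (9).

**Profit.** Given $\xi_1,\dots,\xi_{t-1}$, the list $O_t$ depends on $\xi_t,\dots,\xi_T$ only through $\theta_t$. Also, $\mathbb E[\xi_s\mid\theta_t]=\rho^{s-t}\mathbb E[\xi_t\mid\theta_t]$ for $s\ge t$. Consequently,
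$$\mathbb E[\xi_s\mid\mathcal H]=\rho^{s-t}\,\mathbb E[\xi_t\mid\mathcal H]\qquad(s\ge t,\ \ \mathcal H\in\{\mathcal G_t,\mathcal F_t\}). \tag{11}$$

Each order is uncorrelated with $\xi_1,\dots,\xi_{t-1}$ and with the rounded spot price at which it is placed. Rounding affects its expected profit by $O(a)$, uniformly in $t$ and $T$, for $a\le 1$. Let $N_t=\sum_{s=t}^T\rho^{s-t}\le N$.

By (11), $\mathbb E\langle\xi_s,h_t\rangle\ge c\rho^{s-t}(d-qV_t)$ for $s\ge t$. Also $\mathbb E|h_t|^2\le c^2qd+a^2d$. So the private order earns in expectation at least
$$Mc\,(N_td-NqV_t)-\frac{c^2qd}{2\kappa}-b-O(a).$$
By (2) and (11), the public order earns in expectation at least
$$(1-\delta)M^2\Big(d-N_tV_t-\frac{d-V_t}{2}\Big)-O(a)\ \ge\ \frac{(1-\delta)M^2d}{2}-M^2NV_t-O(a).$$

The strategy is admissible conditionally on almost every $p$. Priceability therefore bounds the total expected profit by $\mathbb EA(p,p_0)=M^2dT/2$. Apply (9), divide by $Td$, and let $T\to\infty$ and $a\to0$. This gives
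$$\frac bd\ \ge\ McN\Big(1-\frac{c^2q^3}{\sigma^2}\Big)-M^2\Big(\frac\delta2+\frac{Nc^2q^2}{\sigma^2}\Big)-\frac{c^2q}{2\kappa}.$$

**Parameters.** Take $c^2=\delta\sigma^2/(2Nq^2)$. The first bracket is then at least $1-\delta/2$, and the second equals $\delta$. Take $M=cN(1-\delta/2)/(2\delta)$. Since $N/q=2-1/N$,
$$\frac bd\ \ge\ \frac{\sigma^2(2-1/N)^2(1-\delta/2)^2}{8N}-\frac{\delta\sigma^2(2-1/N)}{4N^2\kappa}\ \ge\ \frac{\sigma^2}{2N}\Big(1-\delta-\frac1N\Big)-\frac{\delta\sigma^2}{2N^2\kappa}.$$
Finally choose $\rho$ so that $N=2\delta/\kappa>1$. The right side becomes $\frac{\kappa\sigma^2}{8\delta}(1-2\delta-\kappa/\delta)$. ∎

## C The Price on the Constant Product CFMM

For the curve $xy=C$ we have $\Phi(p)=-2\sqrt{Cp}$, and the liquidity at price $p$ is $\sqrt C/(2p^{3/2})$. Let the opening reserve of the risky asset be $x_0$. Keep the curve for $p\le4p_0$, and continue it with constant liquidity above that price. This leaves $A(p,p_0)$ unchanged for $p\le4p_0$, and Assumption 1 holds with $L=x_0/(16p_0)$.

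On $[p_0/2,3p_0/2]$ the liquidity is at most $\bar L=\sqrt2\,x_0/p_0$. Theorem 5.1 therefore applies whenever $w\le\varepsilon^2x_0/2$. For any such request, under either privacy notion, the optimal price on this pool is
$$\Theta\!\left(\frac{p_0\,w^2}{x_0\,\varepsilon\,\max\{\varepsilon,\sqrt\delta\}}\right).$$
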